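# Worst-Case Limits of Hybrid Splitting Criteria for Data Stream Decision Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*— Rutkowski *et al.* combined the misclassification error with the Gini index in a hybrid splitting criterion for online decision trees. In this paper, it is determined how much such a combination can guarantee for stationary two-class streams with $D$ binary attributes. A rule is called local if it chooses each split from the exact statistics, with bounded lookahead, of the node and its ancestors. Take any $m$ impurity measures with nonproportional power series at a balanced node, and any randomized local rule. Then there is a stream on which one of the measures reaches accuracy $1-\eta$ with a bounded number of leaves, while the expected accuracy of the rule is at most $1/2+1/(2m)+\eta$ up to $2^{\Omega(D)}$ leaves. Drawing one measure at random matches this bound. For the published hybrid and its two components, with a polynomially small confidence parameter, all eight patterns of success and failure occur. In particular, both components may need $O(\log D)$ data elements where the hybrid needs more than $e^D$. Finally, every deterministic memoryless hybrid that respects unanimity and stably overrules each of its measures somewhere is, on some stream, exponentially worse than all of them.**

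***Index Terms*— Data stream, decision trees, hybrid splitting criterion, impurity measure, lower bound.**

## I. Introduction

### A. Motivation and Results

An online decision tree [2] collects counts in each leaf and splits the leaf once the best attribute leads the second best by a sufficient margin. Rutkowski, Jaworski, Pietruczuk, and Duda [1] studied three such algorithms. Let $n$ be the number of elements collected in a leaf, and let $z$ be the $(1-\delta)$ quantile of the standard normal distribution. For two classes, the required leads are

$$\frac{z}{\sqrt{2n}}\ \text{ (misclassification error)},\qquad \frac{4z}{\sqrt n}\ \text{ (Gini index)}.\tag{1}$$

The mDT algorithm uses the first criterion, the gDT algorithm uses the second, and the hybrid hDT algorithm follows whichever is satisfied first. In the experiments of [1], the hybrid was the most accurate of the three on synthetic data and coincided with mDT on real data.

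This suggests a way to improve the method further. One could add more impurity measures, arbitrate between them more carefully, or look several levels ahead, in the hope of obtaining a single tree that is always about as good as the best of its components. We show how far this program can go. All results concern two classes, binary attributes, and independent, identically distributed data elements.

1) A tight bound is proved for all *local* rules, which see the exact statistics along the current path and have bounded lookahead (Theorem 1). Against $m$ distinct regular impurity measures, such a rule can guarantee only a fraction $1/m$ of the best measure's advantage over random guessing, even with exponentially many leaves. This fraction is achieved by drawing one measure at random before any data arrive. For the two measures of [1], the optimal guarantee is accuracy $3/4$ on streams where the better component is almost perfect.

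2) The three algorithms of [1] are analyzed on finite samples, for $\delta$ at most a suitable inverse power of the number of attributes (Theorem 2). Any subset of them can succeed quickly while the others stay near chance level for an exponentially long time. A small explicit stream gives accuracy at least $0.82$ for mDT and gDT, and below $0.57$ for hDT.

3) Being worse than all components is shown to be a general feature of hybrids (Theorem 3). A deterministic memoryless rule that respects unanimous choices can avoid it only if there is one measure that it never stably overrules. This result holds for arbitrary impurity measures, but its construction uses dependent attributes.

### B. Background of the Problem

Further hybrid criteria were proposed in [3], and a recent mixture of impurity measures appears in [4]. Confidence bounds for a single split were refined in [5], and anytime-valid split selection was studied in [6]. The obstacle found here persists when all gains are known exactly, so sharper confidence bounds do not remove it.

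Individual impurity measures have been compared through their boosting guarantees [7] and through the frequency of their disagreements [8]. The closest lower bounds are those of Blanc *et al.* [9], [10] and of Tan, Klusowski, and Balasubramanian [11]. They exhibit targets on which a whole class of greedy methods fails at once. Such targets say nothing about competing with the best member of the class. In Theorem 1, the good tree is grown by an ordinary greedy rule that the hybrid knows and could imitate. The hybrid only lacks the knowledge of which rule to imitate.

Separations between accuracy $1-\eta$ and $1/2+\eta$ at a given depth are known in favor of algorithms that search more widely [12], [13]. In other settings, mixing branching scores or switching between planning heuristics can change the size of a search tree exponentially [14], [15]. We are not aware of an earlier lower bound for combining impurity measures.

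Several ingredients are borrowed. The model with exact statistics follows [10]. Hiding a parity among irrelevant attributes is standard, and the comparison with a blindly chosen path is used in [11]. Revealing a parity one attribute at a time is the staircase idea of [16]. The form of Theorem 3 is modeled on Arrow's theorem [17], although that theorem is not used. The new ingredient is a hint that becomes visible along the route of one measure and is lost irrevocably along the route of any other.

Section II proves the bound for local rules. Section III treats the algorithms of [1], Section IV treats general hybrids, and Section V concludes.

## II. A Tight Bound for Local Splitting Rules

### A. Definitions

A *stream* consists of independent copies of $D$ binary attributes and a class $Y\in\{-1,1\}$. A node is identified with the event that an element reaches it, and its *mean* is $\mu=\mathbb E[Y\mid\text{node}]$. The *accuracy* of a tree is computed with every leaf labeled by its more probable class. It is at least $1/2$ and does not decrease when a leaf is split.

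An *impurity measure* is a continuous concave function $g$ on $[0,1]$ with $g(p)=g(1-p)$, $g(0)=0$, and $g(1/2)>0$. Put $\varphi(t)=g(1/2)-g((1+t)/2)$. The *gain* of an attribute $A$ at a node is

$$\Delta g(A)=\mathbb E\,\varphi(\mu_A)-\varphi(\mu)\ge0\tag{2}$$

where $\mu_A$ is the mean of the child reached by a random element of the node. The *gap* is the difference between the two largest gains. The *greedy rule* of $g$ selects an attribute of largest gain and stops if all gains vanish.

We call $g$ *regular* if $\varphi(t)=\sum_{r\ge1}\alpha_rt^r$ for small $t\ge0$, with coefficients not all zero. Then $\varphi(t)>0$ for $t\ne0$. Two regular measures are *distinct* if their coefficient sequences are not proportional. The misclassification error has $\varphi(t)=|t|/2$, and the Gini index has $\varphi(t)=t^2/2$. These two, the entropy, and the square-root index of [7] are regular and pairwise distinct.

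The *table of order $k$* of a node lists the exact conditional joint law of $Y$ with every set of $k$ attributes. The table of order one is the limit of the normalized counts kept in [1]. The table of order $k$ permits lookahead to depth $k$.

A *local rule of order $k$* selects an untested attribute, or stops, as an arbitrary function of:

- the tests and outcomes on the path to the node;
- the tables of order $k$ of the node and all its ancestors;
- a random seed shared by the whole tree.

For a rule $R$ and a stream $P$, let $\mathrm{Acc}_R(P,\ell)$ be the highest accuracy of a pruning, with at most $\ell$ leaves, of the tree grown by $R$. We write $\mathrm{Acc}_g$ for the greedy rule of $g$.

Let $\gamma_M$ and $\gamma_G$ be the gaps of the misclassification error and the Gini index. With exact gains, the first criterion in (1) is satisfied earlier when $\sqrt{32}\,\gamma_M>\gamma_G$. The *race* is the local rule that follows the misclassification error in this case and the Gini index otherwise.

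A greedy rule is *decided* at a node if its gap is positive. The race is *decided* if both gaps are positive and either the two measures prefer the same attribute or $\sqrt{32}\,\gamma_M\ne\gamma_G$. A decided choice survives sufficiently small changes of all gains.

### B. Main Result

*Theorem 1:* Let $g_1,\dots,g_m$, $m\ge2$, be pairwise distinct regular impurity measures. Let $k\ge1$, $0<\eta<1/2$, and $\ell_0=\binom m2+k+2^{k+1}$. There is $c>0$ such that the following holds for all sufficiently large $D$. For every local rule $R$ of order $k$, there are a stream $P$ with $D$ independent attributes and an index $j$ such that

$$\mathrm{Acc}_{g_j}(P,\ell_0)\ge1-\eta\tag{3}$$

with gap at least $c$ at each split used, whereas

$$\mathbb E\,\mathrm{Acc}_R(P,2^{cD})\le\frac12+\frac1{2m}+\eta.\tag{4}$$

The expectation is taken over the seed. Conversely, one local rule of order one satisfies, for every $P$ and $\ell$,

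$$\mathbb E\,\mathrm{Acc}_R(P,\ell)-\frac12\ge\frac1m\Big(\max_j\mathrm{Acc}_{g_j}(P,\ell)-\frac12\Big).\tag{5}$$

The proof uses three lemmas. The first finds disagreements between rules at arbitrarily weak attributes.

A *contest* is a pair of $\{0,1\}$-valued attributes at a node of mean zero. They equal $1$ with probabilities $w$ and $w/2$, and the corresponding children have means $t_1,t_2>0$. The *size* of the contest is $\max(t_1,t_2)$.

*Lemma 1:* Consider either (a) the greedy rules of finitely many pairwise distinct regular measures, or (b) the greedy rules of the misclassification error and the Gini index, together with the race. For every sufficiently small $w$, any two of these rules choose differently in some contests of arbitrarily small size in which all the rules are decided.

*Proof:* (a) At a node of mean zero, an attribute with parameters $(w,t)$ and small $t>0$ has gain

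$$w\varphi(t)+(1-w)\varphi\Big(\frac{wt}{1-w}\Big)=\sum_r\alpha_r\,\sigma_r(w)\,t^r,\qquad \sigma_r(w)=w+\frac{w^r}{(1-w)^{r-1}}.\tag{6}$$

The first nonzero coefficient is positive, so (6) is strictly increasing for small $t>0$. Put $\rho_r=(\sigma_r(w)/\sigma_r(w/2))^{1/r}$. As $w\to0$, we have $\rho_r\to2^{1/r}$. Hence any finitely many of the $\rho_r$ are different for small $w$.

Let $g$ and $g'$ have leading orders $r$ and $r'$. Suppose first that $r\ne r'$. Take $t_2=\rho t_1$ with $\rho$ strictly between $\rho_r$ and $\rho_{r'}$. Under $g$, the first gain minus the second is

$$\alpha_r\,\sigma_r(w/2)\,(\rho_r^r-\rho^r)\,t_1^r+o(t_1^r).$$

The corresponding expression for $g'$ has the opposite sign for small $t_1$.

Suppose next that $r=r'$. Rescale $g'$ so that $\alpha'_r=\alpha_r$, and let $q>r$ be the first index with $\alpha'_q\ne\alpha_q$. For small $t_1$, choose $t_2$ so that the two gains under $g$ are equal. Then $t_2/t_1\to\rho_r$, and the difference of the gains under $g'$ is

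$$(\alpha'_q-\alpha_q)\,\sigma_q(w/2)\,(\rho_q^q-\rho_r^q)\,t_1^q+o(t_1^q)\ne0.$$

A slight change of $t_2$ breaks the tie of $g$ against the preference of $g'$. In both cases, a further slight change removes any ties of the remaining measures.

(b) Let $w<1/2$ and $t_2=\rho t_1$, where $\sqrt{(2-w)/(1-w)}<\rho<2$. By (6), the misclassification error prefers the first attribute and the Gini index prefers the second, with

$$\gamma_M=wt_1\Big(1-\frac\rho2\Big),\qquad \gamma_G=\frac{wt_1^2}{2}\Big(\frac{\rho^2}{2-w}-\frac1{1-w}\Big).\tag{7}$$

For every fixed small $t_1$, the race follows the misclassification error near the left end of the interval for $\rho$, and the Gini index near its right end. ■

We now construct the streams. Let $R_1,\dots,R_m$ be rules as in Lemma 1. Put $S=\binom m2$ and $N=2S+mk$, and fix $w\le\eta/N$ small enough for that lemma. The attributes are independent and of two kinds.

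- There are $N$ *switches* $Z_i\in\{0,1\}$, with $w_i=\Pr(Z_i=1)$. They form $S$ ordered pairs with probabilities $(w,w/2)$, and $m$ groups of $k$ *private* switches with probability $w$.
- There are $d=D-N$ fair *coins* $X_i\in\{-1,1\}$.

The *core* $H=\{Z_1=\dots=Z_N=0\}$ has probability at least $1-\eta$. For a set $Q$ of switches, let $[Q]$ be the node $\{Z_i=0\text{ for all }i\in Q\}$, and define

$$e_Q=\prod_{i\in Q}\Big(1-\frac{Z_i}{w_i}\Big)\prod_{i\notin Q}\frac{Z_i}{w_i}.\tag{8}$$

A factor of the first kind has mean $0$ and equals $1$ at $Z_i=0$. A factor of the second kind has mean $1$ and equals $0$ at $Z_i=0$. Therefore

$$\mathbb E\big[e_Q\mid[Q']\big]=\mathbf 1\{Q=Q'\}.\tag{9}$$

Moreover, $e_Q$ vanishes identically once a switch outside $Q$ is set to zero.

Number the pairs of rules by $s=1,\dots,S$, and assign to the $s$th pair of switches a contest from Lemma 1 that separates the $s$th pair of rules. A *transversal of length $s$* consists of one switch from each of the first $s$ pairs. For such a set $Q$ with $s\ge1$, let $\mu(Q)$ be the mean that contest $s$ prescribes for the zero child of the last switch of $Q$.

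Let $Q_j^0$ be the transversal of length $S$ formed by the choices of $R_j$ in the contests. These $m$ sets are different. For $1\le h\le k$, obtain $Q_j^h$ by adding the first $h$ private switches of group $j$, and set $\mu(Q_j^h)=\nu_h>0$. Write $Q_j=Q_j^k$. Put $\mu(Q)=0$ for all other sets, and let $f=\sum_Q\mu(Q)e_Q$.

Finally, choose a sequence $I=(I_1,\dots,I_{k+1})$ of different coins, called *keys*, and put $\chi_h=X_{I_1}\cdots X_{I_h}$. For $\mathcal J\subseteq\{1,\dots,m\}$ and parameters $\lambda_h>0$, define the stream $P_{\mathcal J,I}$ by

$$\mathbb E[Y\mid Z,X]=\mathbf 1_H\,\chi_{k+1}+f+\sum_{j\in\mathcal J}e_{Q_j}\sum_{h=1}^k\lambda_h\chi_h.\tag{10}$$

The first term is the concept to be learned. The second sends each rule along its own route. The third places a hint at the end of the routes listed in $\mathcal J$.

*Lemma 2:* The contests and the numbers $\nu_h,\lambda_h$ can be chosen, independently of $D$, $I$, and $\mathcal J$, so that the following hold.

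(i) Expression (10) lies in $[-1,1]$ and equals $\chi_{k+1}$ on $H$.

(ii) On the branch where all outcomes are zero, $R_j$ begins by testing exactly the switches of $Q_j$.

(iii) If $j\in\mathcal J$, then $R_j$ next tests the keys, in order, on every branch below $[Q_j]$.

The rule $R_j$ is decided at all these splits, and the gaps do not depend on $D$ or $I$.

*Proof:* Choose the parameters in the order

$$\lambda_k,\dots,\lambda_1,\ \nu_k,\dots,\nu_1,\ \text{contest }S,\dots,\text{contest }1,$$

each sufficiently small given the preceding ones. Every set $Q$ used in (10) omits some switch, so $e_Q=0$ on $H$. Also $|e_Q|\le(2/w)^N$, and the number of terms is bounded. Thus (i) holds for small parameters.

By (9), the mean of $[Q]$ is $\mu(Q)$. There are three types of nodes to examine.

*Type A: $[Q]$, where $Q$ is a transversal of length $s-1<S$.* Every coin has zero gain. The zero children of the two switches of pair $s$ have the means prescribed by contest $s$. The zero child of every other untested switch has mean zero.

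*Type B: $[Q_j^{h-1}]$, where $1\le h\le k$.* Every coin has zero gain. The zero child of the $h$th private switch of group $j$ has mean $\nu_h$. The zero child of every other untested switch has mean zero, because the sets $Q_1^0,\dots,Q_m^0$ are different.

*Type C: $[Q_j]$ with the first $h-1$ keys fixed, where $j\in\mathcal J$ and $1\le h\le k+1$.* The node has mean $\mu=\nu_k+\sum_{i<h}\lambda_i\chi_i$. The children of the $h$th key have means $\mu\pm\lambda_h$, where $\lambda_{k+1}$ stands for $\Pr(H\mid[Q_j])\ge1/2$. All other coins have zero gain. The zero child of every untested switch has mean zero.

For a switch, the mean of the remaining child is determined by the means of the node and of the zero child. In each type, the mean of the node involves only parameters chosen later than those describing the intended split.

Let these later parameters tend to zero. In type A, the gains tend to those of contest $s$, with all other gains tending to zero. In types B and C, the gain of the intended attribute stays bounded away from zero and all other gains tend to zero, under every measure considered. Hence, for sufficiently small later parameters, $R_j$ is decided and makes the intended choice.

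Only finitely many conditions are imposed. Coins that are not keys have zero gain everywhere, so neither the conditions nor the gaps depend on $D$ or $I$. ■

The last lemma bounds the accuracy of a tree that does not find a key early.

*Lemma 3:* Suppose that, conditionally on an event $H$, all attributes other than a set of coins are constant. Some coins are designated as keys. The remaining coins are fair, mutually independent, and jointly independent of $Y$. Let $p$ be the conditional probability of the rarer class.

Fix a tree that repeats no attribute on a path. Let $\beta$ be the probability, given $H$, that a key is among the first $L$ coins tested on the path of an element. Then every pruning with at most $\ell$ leaves, however labeled, has conditional error at least $p(1-\beta-\ell2^{-L})$ on $H$.

*Proof:* Condition on $H$. The leaves of the pruning whose paths contain a key among their first $L$ coins have total probability at most $\beta$. Any other leaf whose path contains a key lies below $L$ tests of independent fair coins, so its probability is at most $2^{-L}$. The event of reaching any one of the remaining leaves is independent of $Y$, so the error in that leaf is at least $p$. ■

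*Proof of Theorem 1:* Apply the construction to the greedy rules of $g_1,\dots,g_m$. On $P_{\{j\},I}$, Lemma 2 gives a pruning of the tree of $g_j$ with $S+k+2^{k+1}=\ell_0$ leaves. It can be labeled correctly on all of $H$. This proves (3), with gaps independent of $D$.

To prove (4), draw $j$ and $I$ independently and uniformly. Let $P_0$ be the stream with the same attributes and with $\mathbb E[Y\mid Z,X]=f$. Fix the seed and a vector $x$ of coin values. Follow the core element $(0,x)$ through the tree that $R$ grows on $P_0$. Let $J$ be the group of the first private switch tested, with $J=0$ if there is none. Let $\Lambda$ consist of the first $L$ coins tested, or of all tested coins if there are fewer. Neither $J$ nor $\Lambda$ depends on $(j,I)$.

Suppose that $J\ne j$ and that $\Lambda$ contains no key. We claim that the element follows the same path in the tree grown on $P_{\{j\},I}$, up to and including the $L$th coin test, or to the end of the path. By induction, it suffices to show that the two streams have the same table of order $k$ at every node of the $P_0$ path where fewer than $L$ coins have been tested.

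The attribute distributions agree, and the conditional means of $Y$ differ by

$$\mathbf 1_H\,\chi_{k+1}+e_{Q_j}\sum_{h=1}^k\lambda_h\chi_h.\tag{11}$$

Condition on such a node and on any $k$ attributes. No key has been tested, so one of the $k+1$ keys remains free, and the first term has mean zero. For the second term, the condition $J\neq j$ leaves two cases.

- A private switch of another group has been tested. Its value is zero, so $e_{Q_j}$ vanishes on the node.
- No private switch has been tested. Then $X_{I_1}$ or one of the $k$ private switches of group $j$ remains free. It contributes an independent factor of mean zero to every product $e_{Q_j}\chi_h$.

Thus (11) has conditional mean zero, and the claim follows.

Given $H$, the vector $x$ is uniform under each of the streams. Averaging over $x$, $j$, $I$, and the seed therefore gives

$$\mathbb E\beta\le\frac1m+\frac{(k+1)L}{d}.\tag{12}$$

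Lemma 3 with $p=1/2$, together with $\Pr(H)\ge1-\eta$, yields

$$\mathrm{Acc}_R(P_{\{j\},I},\ell)\le\frac12+\frac12\big(\eta+\beta+\ell2^{-L}\big).\tag{13}$$

Take $L=\lfloor\eta d/(2k+2)\rfloor$ and $\ell\le\eta2^{L-1}$. The expectation of (13) is then at most $1/2+1/(2m)+\eta$. Hence some pair $(j,I)$ satisfies (4), for any $c\le\eta/(4k+4)$ and large $D$.

For (5), use the seed to draw $j$ uniformly and follow $g_j$ in the whole tree. The best measure is drawn with probability at least $1/m$, and every other measure gives accuracy at least $1/2$. ■

*Remark 1:* An online tree has at most $n+1$ leaves after $n$ elements. Suppose that, with probability $1-\delta'$, it makes only splits prescribed by some local rule. Agreement with the choice made on the infinite stream is the design goal of [1] and [2]. Its expected accuracy then obeys (4), with an extra term $\delta'$, as long as $n+1\le2^{cD}$. The theorem does not cover algorithms that store raw elements, extract information from the sampling noise of the counts, or exchange information between branches.

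## III. The Hybrid Algorithm on Finite Streams

We now consider the algorithms of [1] themselves. A new leaf starts with empty counts, and the criteria (1) are checked after every element, with no forced tie-breaking. The hDT algorithm splits on the attribute indicated by a satisfied criterion, and on either one if both are satisfied.

*Theorem 2:* For every $0<\eta<1/2$ there are $c,C>0$ with the following property. For every subset $\mathcal J$ of $\{\mathrm{mDT},\mathrm{gDT},\mathrm{hDT}\}$ and every $D\ge C$, there is a stream with $D$ independent attributes such that, whenever $z\ge\sqrt{C\ln D}$, with probability at least $1-e^{-cz^2}$:

(i) every algorithm in $\mathcal J$ has accuracy at least $1-\eta$ after $Cz^2$ elements and from then on;

(ii) every other algorithm has accuracy at most $1/2+\eta$ throughout the first $\exp(e^{cz^2})$ elements.

In particular, if $z^2$ is a sufficiently large constant multiple of $\ln D$, which makes $\delta$ polynomially small in $D$, the two times are $O(\log D)$ and at least $e^D$.

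*Proof:* Use $P_{\mathcal J,I}$ with $k=1$ and the three rules of Lemma 1(b), where the race stands for hDT. Put $n_*=\exp(e^{cz^2})$. Let $\mathcal N$ be the family of nodes obtained by setting some switches to zero and fixing some keys. Its size does not depend on $D$. After an algorithm creates a node of $\mathcal N$, the later elements falling into that node are independent draws from its conditional law.

Let $U_n$ be a centered sum of $n$ independent indicator variables. The maximal form of Hoeffding's inequality [18] states that

$$\Pr\Big(\max_{n\le M}|U_n|\ge x\Big)\le2e^{-2x^2/M}.$$

Apply it on each block $2^i\le n<2^{i+1}$. A given relative frequency then deviates from its mean by more than $u/\sqrt n$, for some $n\le n_*$, with probability at most $2(1+\log_2n_*)e^{-u^2}$.

In terms of the four joint frequencies of an attribute and the class, both gains have the form

$$\psi(x_0+x_1,y_0+y_1)-\psi(x_0,y_0)-\psi(x_1,y_1)$$

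with $\psi(x,y)=\min(x,y)$ or $\psi(x,y)=2xy/(x+y)$. The slopes of $\psi$ in each argument lie in $[0,2]$, so each gain is $2$-Lipschitz in each frequency. Fix a small $\xi>0$ and take $u=\xi z/8$. By the union bound, the empirical gains satisfy

$$|\widehat{\Delta g}(A)-\Delta g(A)|\le\xi z/\sqrt n\tag{14}$$

for both measures, all attributes, all $n\le n_*$, and all nodes of $\mathcal N$ created by any of the three algorithms, except with probability $O(D\,e^{cz^2-\xi^2z^2/64})$. This is below $e^{-cz^2}/2$ if $c\le\xi^2/256$ and $C$ is large.

Assume (14), and consider a criterion with threshold $\kappa z/\sqrt n$, where $\kappa\in\{1/\sqrt2,4\}$ and $2\xi<\kappa$. Let $\gamma$ be its true gap. The criterion can be satisfied only for the unique attribute of largest true gain, and only if $\gamma\sqrt n>(\kappa-2\xi)z$. It is satisfied once $\gamma\sqrt n>(\kappa+2\xi)z$.

The rules are decided at the finitely many splits of Lemma 2. Hence, for small $\xi$ and large $z$, each algorithm makes the choice of its rule at each of those nodes, after collecting $O(z^2)$ elements there. Each such node has probability at least $1/4$. By Hoeffding's inequality again, all these splits occur within $Cz^2$ stream elements, except with probability $e^{-cz^2}/2$. This proves (i).

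Now let $j\notin\mathcal J$. The core remains in a single leaf while the algorithm proceeds to $[Q_j]$. On every node $[Q]$ with $Q\supseteq Q_j$, the private switch of group $j$ is zero, so the third term of (10) vanishes. All coins have zero gain there, and by (14) neither criterion can select a coin. The core thus stays in a single leaf up to time $n_*$. Its classes are balanced, so the accuracy is at most $1-\Pr(H)/2\le1/2+\eta$. ■

The constants of the general construction are very large. The following stream shows the main effect with ordinary numbers.

*Example 1:* Let $A$ and $B$ be switches, each equal to $1$ with probability $0.2$. Let the other attributes be fair coins, with all attributes independent, and put

$$\mathbb E[Y\mid A,B,X]=\begin{cases}X_1X_2,&(A,B)=(0,0),\\0.4+0.41X_1,&(A,B)=(0,1),\\0.2,&(A,B)=(1,0),\\-1,&(A,B)=(1,1).\end{cases}\tag{15}$$

Table I gives the exact gains at the two relevant nodes. Attributes not listed have zero gain.

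**TABLE I. Gains for the stream (15)**

| Node | Attribute | Means of the children | Misclassification gain | Gini gain |
|---|---|---|---|---|
| root | $A$ | $0.08,\ -0.04$ | **0.008** | 0.001152 |
| root | $B$ | $0.04,\ 0.12$ | 0 | 0.000512 |
| root | $X_1$ | $0.056\pm0.0656$ | 0.0048 | **0.00215168** |
| $A=0$ | $B$ | $0,\ 0.4$ | 0 | **0.0128** |
| $A=0$ | $X_1$ | $0.08\pm0.082$ | **0.001** | 0.003362 |

The Gini index selects $X_1$ and then $X_2$, whose gain is $0.2048$ against less than $0.014$ for either switch. The misclassification error selects $A$ and, on the branch $A=0$, selects $X_1$ and then $X_2$. Both trees reach accuracy at least $0.64+0.36/2=0.82$.

At the root, $\sqrt{32}\,\gamma_M>0.018$ and $\gamma_G<0.001$, so the race selects $A$. At the node $A=0$, we have $\sqrt{32}\,\gamma_M<0.006$ and $\gamma_G>0.009$, so it selects $B$. This split sends the hint $0.41X_1$ to one child and the parity to the other, where all gains vanish. Even if the rest of the tree is optimal, the accuracy is only

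$$0.64\cdot0.5+0.16\cdot0.705+0.16\cdot0.6+0.04=0.5688.$$

The proof of Theorem 2 transfers these conclusions to gDT, mDT, and hDT, with time bounds of the same form.

*Remark 2:* The example needs biased attributes. If all attributes are independent and fair, the children of an attribute have means $\mu\pm a$, and the gain (2) is nondecreasing in $|a|$ for every measure (cf. [9], [12]). The race then always selects an attribute that is best for the Gini index, so the hybrid changes only the timing of the splits. The synthetic data of [1] follow the generator of [2], which uses two classes and uniform attributes. The favorable experiments are therefore consistent with Theorem 2.

## IV. A Dictatorship Theorem for Hybrid Criteria

One may ask whether a better arbitration would at least succeed whenever all its components do. In this section, the measures need not be regular, and all attributes take the values $\pm1$.

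At an impure node, a table of order one consists of $p=\Pr(Y=1)$ and, for each attribute $A$, the numbers $u=\Pr(A=1\mid Y=1)$ and $v=\Pr(A=1\mid Y=-1)$. Call $A$ *$\tau$-weak* if $|u-v|\le\tau$, and *perfect* if $|u-v|=1$. A $\tau$-weak attribute has $\mathbb E|\mu_A-\mu|\le\tau$, so its gain tends to zero uniformly with $\tau$.

A *hybrid* of $g_1,\dots,g_m$ is a deterministic rule, defined for any number of attributes, with two properties. It is *memoryless*: it depends only on the table of order one of the current node. It is also *unanimous*: if all $m$ measures have the same unique best attribute, it selects that attribute.

A hybrid *stably overrules* $g_j$ if there are a table $T$ with entries in $(0,1)$, an attribute $a$ of $T$, and $\tau>0$ such that:

- each of the $m$ measures has some positive gain in $T$;
- $a$ does not maximize the gain of $g_j$ in $T$;
- the hybrid selects $a$ in every table obtained from $T$ by changing entries by at most $\tau$ and inserting any number of $\tau$-weak attributes.

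For instance, (7) shows that the race stably overrules both of its components.

*Theorem 3:* Let $R$ be a hybrid of impurity measures $g_1,\dots,g_m$ that stably overrules each of them. There are $c,C>0$ such that, for every $D\ge C$, some stream $P$ with $D$ possibly dependent attributes satisfies

$$\mathrm{Acc}_{g_j}(P,C)=1\ \text{ for all }j,\qquad \mathrm{Acc}_R(P,2^{cD})\le1-c.\tag{16}$$

The greedy rules may break ties arbitrarily.

*Proof:* Let $T_s$ and $a_s$ witness that $g_s$ is stably overruled, with a common $\tau$. After a slight perturbation and a decrease of $\tau$, we may assume that the class probability $p_s$ of $T_s$ differs from $1/2$.

Divide the stream into blocks $B_1,\dots,B_{m+1}$, with $\Pr(B_s)$ proportional to $\varepsilon^s$. The class probability in $B_s$ is $p_s$, where $p_{m+1}=1/3$. Put $U_s=B_s\cup\dots\cup B_{m+1}$, and let $y_s$ be the rarer class of $B_{s+1}$.

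Each attribute $b$ of $T_s$ has a value $b^*$ for which the numbers $\pi_y=\Pr(b=b^*\mid Y=y)$ satisfy $\pi_1+\pi_{-1}\le1$. For $s\le m$, the attributes of *stage $s$* are a copy of each $b$ in $T_s$, an attribute $W_b$ for each $b$, an attribute $V_b$ for each $b\ne a_s$, and a flag $F_s$. Their laws are as follows.

- *On blocks before $B_s$,* they are fresh independent fair coins.
- *On $B_s$,* we have $F_s=1$, each $b$ has its law from $T_s$, and the groups $(b,W_b,V_b)$ are independent given $Y$. If $b=b^*$, then $W_b=Y$ and $V_b=1$. Otherwise they are drawn so that, on the whole block, $\Pr(W_b=1\mid Y=y)=\pi_1$ and $\Pr(V_b=1\mid Y=y)=\max(\pi_1,\pi_{-1})$ for both $y$. This is possible because $\pi_1\le1-\pi_{-1}$.
- *On blocks after $B_s$,* we have $F_s=-1$, every $b$ equals $b^*$, and $W_{a_s}=y_s$. For $b\ne a_s$, the attribute $W_b$ is a fresh fair coin and $V_b=YW_b$.

Each element outside $B_{m+1}$ also receives an independent uniform number from $\{1,\dots,r\}$. There are $2r$ *tag* attributes, each indicating one combination of this number and the class. All tags are off on $B_{m+1}$. The remaining attributes are independent fair coins, called *dummies*.

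We first choose $\varepsilon$ small and then $r$ large. Tags are $(1/r)$-weak at the finitely many nodes of Steps 1–3, so they do not affect the choices made there.

*Step 1: the node $U_s$, where $U_1$ is the root.* As $\varepsilon\to0$, its table tends to that of $B_s$. The latter consists of $T_s$ and of attributes that, apart from tags, have $u=v$. Hence $R$ selects $a_s$, every greedy rule selects some attribute $b$ of $T_s$, and the rule of $g_s$ selects some $b\ne a_s$. The child $b\ne b^*$ lies inside $B_s$ and is treated in Step 4.

*Step 2: the node $U_s\cap\{b=b^*\}$.* In the limit $\varepsilon\to0$, both classes are present and $W_b$ is the only perfect attribute. Impurity measures are positive on $(0,1)$, so $W_b$ is the unique best attribute for every measure. By unanimity, $R$ selects it too.

If $b\ne a_s$, then $Y=W_bV_b$ throughout this node. Every impure child then has a perfect attribute, and a greedy rule finishes with one more split. If $b=a_s$, the child $W_b=-y_s$ is pure. The other child is $B'_s\cup U_{s+1}$, where $B'_s=B_s\cap\{a_s=a_s^*,\,Y=y_s\}$.

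*Step 3: the node $B'_s\cup U_{s+1}$.* Let $x$ be the probability of the class $-y_s$ in this node, and let $q$ be its share in $U_{s+1}$. For small $\varepsilon$, we have $q>1/2$. For any impurity measure $g$, the function $\theta(t)=g(t)/t$ is nonincreasing. Also $\theta(q)<\theta(1/2)$, since $g(q)\le g(1/2)$.

A split on $F_s$ leaves weighted impurity $x\theta(q)$. Any other attribute except a tag is either constant on the node, or takes both values on $B'_s$ with positive probabilities independent of $\varepsilon$. For small $\varepsilon$, the class $-y_s$ therefore has share below $1/2$ in each of its children, which leaves weighted impurity at least $x\theta(1/2)$. The same bound holds without a split.

Thus $F_s$ has positive gain and is the unique best attribute for every measure. All the rules select it. Its children are the pure set $B'_s$ and the node $U_{s+1}$.

*Step 4: an impure node inside $B_s$, $s\le m$.* Take a class whose share is at most $1/2$, and a tag of that class which occurs in the node. In the two children of this tag, the class has shares $1$ and $t<1/2$. Zero gain would make $g$ affine on $[t,1]$. Since $g(t)=g(1-t)$, it would then be constant on this interval, contradicting $g(1)=0<g(1/2)$. Hence no greedy rule stops at such a node.

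By Steps 1–4, the rule of $g_j$ leaves the chain $U_1,U_2,\dots$ at stage $j$ at the latest, and all its leaves are pure. It never tests a dummy, because dummies have zero gain. Its number of leaves is therefore bounded independently of $D$.

*Step 5: the hybrid.* By Steps 1–3, $R$ reaches the node $H=B_{m+1}$. Call $W_b$ and $V_b$, for $b\ne a_s$ in any stage $s$, the keys, and let $k'$ be their number. Assign the keys and dummies to their $d$ positions uniformly at random. The route of $R$ to $H$ tests none of these positions and is the same for every assignment.

On $H$, all other attributes are constant. Until a key is tested, every node below $H$ has $p=1/3$, and each untested position has $u=v=1/2$. Up to that point, $R$ therefore follows the fixed tree that it would grow if all $d$ positions held dummies. A node at depth $i$ in this tree is reached with conditional probability $2^{-i}$ if no key precedes it. The position it tests holds a key with probability $k'/d$.

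Summing over depths below $L$ gives $\mathbb E\beta\le k'L/d$. For $L=\lfloor d/(4k')\rfloor$, some assignment has $\beta\le1/4$. By Lemma 3, every pruning with at most $2^{L-2}$ leaves then has error at least $\Pr(H)/6$. Since $\Pr(H)$, $k'$, and $D-d$ do not depend on $D$, (16) follows. ■

## V. Conclusion

This paper examined what can be guaranteed by combining impurity measures in one decision tree. For $m$ distinct regular measures, the best worst-case guarantee of a local rule is a fraction $1/m$ of the best component's advantage, and a random choice of one measure attains it. The hybrid of [1] can be exponentially better or exponentially worse than both of its components. The unfavorable case also occurs for every deterministic, memoryless, unanimous hybrid that stably overrules each component.

The streams used here are adversarial, and the results do not predict how often such failures occur in practice. They do show that a worst-case guarantee needs more than local arbitration. Growing the $m$ trees separately and comparing them on fresh data, for example, avoids the obstacle at the cost of storing all $m$ trees.

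## References

[1] L. Rutkowski, M. Jaworski, L. Pietruczuk, and P. Duda, "A new method for data stream mining based on the misclassification error," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, no. 5, 2015.

[2] P. Domingos and G. Hulten, "Mining high-speed data streams," in *Proc. ACM SIGKDD*, 2000, pp. 71–80.

[3] M. Jaworski, P. Duda, and L. Rutkowski, "New splitting criteria for decision trees in stationary data streams," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, no. 6, 2018.

[4] E. Lansiaux, I. Jairi, and H. Zgaya-Biau, "A hybrid Tsallis-polarization impurity measure for decision trees: Theoretical foundations and empirical evaluation," arXiv:2603.13241, 2026.

[5] R. De Rosa and N. Cesa-Bianchi, "Confidence decision trees via online and active learning for streaming data," *J. Artif. Intell. Res.*, vol. 60, pp. 1031–1055, 2017.

[6] S. I. Amoukou, S. Mishra, and M. Veloso, "Correcting split selection in online decision trees via anytime-valid inference," arXiv:2605.31239, 2026.

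[7] M. Kearns and Y. Mansour, "On the boosting ability of top-down decision tree learning algorithms," in *Proc. ACM STOC*, 1996.

[8] L. E. Raileanu and K. Stoffel, "Theoretical comparison between the Gini index and information gain criteria," *Ann. Math. Artif. Intell.*, vol. 41, pp. 77–93, 2004.

[9] G. Blanc, J. Lange, and L.-Y. Tan, "Top-down induction of decision trees: Rigorous guarantees and inherent limitations," in *Proc. ITCS*, 2020, arXiv:1911.07375.

[10] G. Blanc, J. Lange, M. Qiao, and L.-Y. Tan, "Decision tree heuristics can fail, even in the smoothed setting," arXiv:2107.00819, 2021.

[11] Y. S. Tan, J. M. Klusowski, and K. Balasubramanian, "Statistical-computational trade-offs for recursive adaptive partitioning estimators," arXiv:2411.04394, 2024.

[12] G. Blanc, J. Lange, C. Pabbaraju, C. Sullivan, L.-Y. Tan, and M. Tiwari, "Harnessing the power of choices in decision tree learning," in *Proc. NeurIPS*, 2023, arXiv:2310.01551.

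[13] V. Babbar, H. McTavish, C. Rudin, and M. Seltzer, "Near optimal decision trees in a SPLIT second," arXiv:2502.15988, 2025.

[14] M.-F. Balcan, T. Dick, T. Sandholm, and E. Vitercik, "Learning to branch," in *Proc. ICML*, 2018.

[15] D. Speck, A. Biedenkapp, F. Hutter, R. Mattmüller, and M. Lindauer, "Learning heuristic selection with dynamic algorithm configuration," arXiv:2006.08246, 2020.

[16] E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler, and D. Nagaraj, "The staircase property: How hierarchical structure can guide deep learning," in *Proc. NeurIPS*, 2021.

[17] K. J. Arrow, "A difficulty in the concept of social welfare," *J. Political Economy*, vol. 58, no. 4, pp. 328–346, 1950.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
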